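\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Can}{\mathrm{Can}}
\newcommand{\F}{\mathbf{F}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Pairwise Mutual Information per Node Diverges in Critical Kauffman Networks of Mean In-Degree at Most Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Critical Boolean networks are believed to be optimal for information processing. One measure used to support this belief is the long-time mutual information between two nodes, summed over all pairs and divided by the number $N$ of nodes. Its value at the critical point was left open by Ribeiro et al. We prove that it grows like $N^{1/3}$, in expectation and in probability, for critical Kauffman networks with constant or Poisson in-degree of mean at most four. More generally, we consider sign-symmetric rule distributions that satisfy a moment bound and a freezing condition. At criticality, they attain the order $N^{1/3}$ if and only if their functions have canalizing restrictions that depend on two inputs. No annealed or mean-field approximation is used. The disordered phase is not treated.
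\end{abstract}

\section{Introduction}
Random Boolean networks were introduced by Kauffman as models of gene regulation \cite{K69}. They are called ordered, critical or disordered according to whether the expected average sensitivity $\lambda$ of their functions is below, equal to or above one \cite{DP86,SB07}.

A long-standing hypothesis says that critical systems process information best \cite{L90,LF00}. Klotz, Kracht, Bossert and Schober \cite{KKBS} proved that, for a given output bias, canalizing functions maximize the mutual information between one input and the output. They took this as evidence for a link between canalization, network dynamics and information processing. Their theorem concerns one function and one time step, so it leaves the question of what canalization does to the information in a whole network.

A measure for whole networks was studied by Ribeiro, Kauffman, Lloyd-Price, Samuelsson and Socolar \cite{RKL08}. Their quantity $\I_N$ is the expected long-time mutual information of two nodes, summed over all pairs and divided by $N$. They chose this normalization because they expected only $O(N)$ pairs to contribute significantly. They found that the limit of $\I_N$ is zero in the ordered phase, and their mean-field calculation gives a finite jump at the transition. They could not determine the value at the critical point. Simulations led them to suggest that it may be an isolated value above the jump. Another measure, the basin entropy, is considered in \cite{KS07}, and for one-input networks in \cite{LG26}.

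The structure of critical networks is better understood. Most nodes belong to a frozen core \cite{F88}. About $N^{2/3}$ nodes remain, and they are driven by loops of length up to about $N^{1/3}$ \cite{SK03,KMD05,SS06}. Rigorous results on perturbations and cycles can be found in \cite{Ly95,SB07,SV11}. The structure alone does not give $\I_N$, which depends on the patterns that the transient leaves on the loops. The formation of the core takes about $N^{1/3}$ steps, while the usual tree approximation is valid for $O(\log N)$ steps.

In this paper we show that $\I_N=\Theta(N^{1/3})$ for critical Kauffman networks with constant or Poisson in-degree of mean at most four. This includes Kauffman's two-input model and the critical points of both families simulated in \cite{RKL08}. The number of pairs that share a fixed positive amount of information is of order $N^{4/3}$, not $N$. The cause is canalization. A canalizing gate on a loop, whose second input freezes late, biases one arc of the pattern on the loop, and this arc then circulates forever. For sign-symmetric critical ensembles with a moment bound and a freezing condition (Definition~\ref{def:adm}), we prove that such gates are necessary and sufficient for the order $N^{1/3}$.

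Section~\ref{sec:def} defines the model. In Section~\ref{sec:MI} we give an upper bound and then treat networks with and without canalizing restrictions. Section~\ref{sec:disc} discusses the results and their limits. Three lemmas, including the one that controls the long transient, are proved in the Appendix.

\section{Basic Definitions and Notation}\label{sec:def}
\subsection{Random Boolean Networks}
Let $\Omega=\{-1,+1\}$ and $[N]=\{1,\dots,N\}$. An \emph{ensemble} is the distribution of a random Boolean function (BF) $f:\Omega^K\to\Omega$, where $K\ge0$ may also be random. Each node $v\in[N]$ receives an independent copy $f_v$. Each argument of $f_v$, called a \emph{slot}, reads a node chosen independently and uniformly from $[N]$. The function and these choices form the \emph{rule} of $v$. The rules are drawn once and then kept. The initial state $X(0)$ is uniform on $\Omega^N$ and independent of the rules, and $X_v(t+1)$ is the value of the rule of $v$ at $X(t)$.

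In a \emph{Kauffman ensemble}, $K$ is either a constant $\bar K\ge2$ or Poisson with mean $\bar K>0$. The entries of the truth table are independent and equal $+1$ with probability $p\in(0,1)$.

An ensemble is \emph{sign-symmetric} if, given $K$, the law of $f$ is unchanged when any one argument is negated. For $g\in\Omega^N$, we \emph{relabel} a network by multiplying the output of each node $v$, and each slot reading $v$, by $g_v$. This replaces $X_v(t)$ by $g_vX_v(t)$ and changes no mutual information. By taking $g$ uniformly at random, we may assume that a sign-symmetric ensemble is also invariant under $f\mapsto-f$, and we do so. The parameters defined below are unaffected, and every fixed relabeling now preserves the law of the network.

\subsection{Canalizing Restrictions}
A BF is canalizing in a variable if one value of that variable determines the output. The canalizing BFs of two variables that depend on both are the eight functions
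\begin{equation}\label{eq:and}
(x,y)\mapsto g\min(g'x,g''y),\qquad g,g',g''\in\Omega .
\end{equation}
Let $\Inf_a(f)$ be the probability that $f$ depends on slot $a$ after all other slots are fixed uniformly at random. Let $\Can_{ab}(f)$ be the probability that $f$ has the form \eqref{eq:and} after all slots except $a$ and $b$ are so fixed. We put
\[
\lambda=\E\sum_a\Inf_a(f),\qquad \alpha=\E\sum_{a\ne b}\Can_{ab}(f),
\]
and say that the ensemble has \emph{canalizing restrictions} if $\alpha>0$. The other eight BFs of two variables are affine over $\mathbb F_2$. Hence $\alpha=0$ holds exactly when all second differences of $f$ vanish, that is, when $f$ is almost surely affine. In a Kauffman ensemble, $\lambda=2p(1-p)\bar K$.

Leave each slot free with probability $u$, independently, and fix the others uniformly at random. Let $G(u)$ be the probability that the resulting function is not constant. This is the damage control function of \cite{SS06}.

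\begin{definition}\label{def:adm}
An ensemble is \emph{admissible}, with constants $\kappa\ge1$ and $\beta\in(0,1]$, if it is sign-symmetric, $\E K^3\le\kappa$, and it satisfies the freezing condition
\[
G(u)\le u-\beta u^2\qquad(0\le u\le1).
\]
\end{definition}

Separating the cases of one and of several free slots gives $|G(u)-\lambda u|\le\kappa u^2$. So an admissible ensemble has $\epsilon=1-\lambda\ge0$. A convex combination of the two upper bounds on $G$ yields, with $\gamma=\beta/(8\kappa)$,
\begin{equation}\label{eq:G}
u-\epsilon u-\kappa u^2\le G(u)\le u-2\gamma u(\epsilon+u).
\end{equation}
Our results are stated in terms of
\[
\xi=\min\{N^{1/3},1/\epsilon\},
\]
which equals $N^{1/3}$ at criticality. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\beta$ and may change from line to line.

\subsection{Frozen Nodes}
We use ternary simulation, as in switching theory \cite{E65}. A rule gives $b\in\Omega$ at $y\in\{-1,+1,*\}^N$ if all ways of filling its starred slots give $b$. Otherwise it gives $*$. We write $y\preceq y'$ if $y'$ arises from $y$ by replacing some entries with stars. Evaluation is monotone in this order. By sign symmetry, a random rule gives $*$ with probability $G(u)$ at every $y$ with a fraction $u$ of stars.

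For $R\subseteq[N]$, we define two ternary trajectories in which the nodes of $R$ are held at $*$ and all other nodes follow their rules. The trajectory $Y^R$ starts with stars everywhere. The trajectory $Z^R$ starts from $X(0)$ outside $R$. Both are increasing in $R$, and neither depends on the rules or initial states in $R$. Further,
\begin{equation}\label{eq:mono}
X(t)\preceq Z^R(t)\preceq Y^R(t),\qquad Y^R(t+1)\preceq Y^R(t).
\end{equation}
Let $u_R(t)$ and $z_R(t)$ be the fractions of stars in $Y^R(t)$ and $Z^R(t)$, and let
\[
S_R(t)=\sum_{s=0}^{t-1}z_R(s).
\]
We write $Y=Y^\emptyset$. The \emph{freezing time} $\tau(v)$ is the first $t$ with $Y_v(t)\ne*$, and $\U=\{v:\tau(v)=\infty\}$ is the set of unfrozen nodes.

\section{Mutual Information of Boolean Networks}\label{sec:MI}
For a fixed network and an initial state $x$, let $P^x_{ij}$ be the limiting empirical distribution of $(X_i(t),X_j(t+1))$ over time. Let $P_{ij}$ be the average of $P^x_{ij}$ over all $x$, and let $\MI_{ij}$ be the mutual information of $P_{ij}$ in bits. The quantity of \cite{RKL08} is
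\[
\I_N=\E I_N,\qquad\text{where } I_N=\frac1N\sum_{i,j\in[N]}\MI_{ij}.
\]
We also consider the mutual information $\MI^\circ_{ij}$ of $P^{X(0)}_{ij}$, which is observed along a single trajectory.

\begin{proposition}\label{prop:upper}
For an admissible ensemble, the expected number of pairs with $\MI_{ij}>0$ or $\MI^\circ_{ij}>0$ is at most $C\xi^4$. In particular, $\I_N\le C\xi^4/N$.
\end{proposition}
\begin{proof}
A node outside $\U$ eventually takes a constant value that does not depend on the initial state. So only pairs in $\U^2$ contribute, each by at most one bit. Lemma~\ref{lem:freeze}(c) gives $\E|\U|^2\le C\xi^4$.
\end{proof}

\subsection{Networks with Canalizing Restrictions}
The bound above charges one bit to every pair of unfrozen nodes. Our main result says that it has the right order.

\begin{proposition}\label{prop:lower}
Let $\alpha_0,\eta>0$. There are $c_1,\xi_0>0$, depending only on $\kappa,\beta,\alpha_0$ and $\eta$, such that the following holds for every admissible ensemble with $\alpha\ge\alpha_0$. If $\xi\ge\xi_0$, then with probability at least $1-\eta$ there are at least $c_1\xi^4$ pairs $(i,j)$ with
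\begin{equation}\label{eq:good}
\min\{\MI_{ij},\MI^\circ_{ij}\}\ge 1/1800 .
\end{equation}
\end{proposition}

\begin{proof}
Take $A$ and $c_0$ from Lemma~\ref{lem:freeze} and put $B=\lceil2A/c_0\rceil$. Let $M\ge B$ and $T$ be integers, and let $L=MT$. Throughout, $T_*\le T\le\delta\xi$, where $T_*$ is large in terms of $\kappa,\beta,\alpha_0$, and $\delta$ is small in terms of $\kappa,\beta,M$. Constants $c_M$ and $C_M$ may also depend on $M$ and $\alpha_0$.

\emph{Step 1: A subnetwork that records the transient.}
A \emph{shape} is a directed graph with the following disjoint parts.
\begin{itemize}
\item A \emph{ring} of nodes $r_k$, $k\in\mathbb Z_\ell$, in which $r_k$ reads $r_{k+1}$.
\item A \emph{write line} $w_1,\dots,w_n$, in which $w_k$ reads $w_{k+1}$ for $k<n$. The node $r_0$ also reads $w_1$.
\item Two \emph{output lines}, which are chains of $n_1$ and $n_2$ nodes. Their first nodes read $r_{k_1}$ and $r_{k_2}$. Their last nodes are the \emph{ends} $i$ and $j$.
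\end{itemize}
We require $\ell\in[4L,5L)$, $n,n_1,n_2\in[L,2L)$, and
\[
h=\big((k_2-n_2+1)-(k_1-n_1)\big)\bmod\ell\ \in\ (T,2T].
\]
There are at least $T^6$ shapes, and each has $m\le11L$ nodes. We call $r_0$ the \emph{gate}, $w_n$ the \emph{head}, and all other nodes \emph{relays}. A \emph{design} $d$ of scale $T$ consists of a shape, a bijection from its nodes to a set $R\subseteq[N]$, and a sign for each node of $R$.

Suppose that all signs are $+1$. Then $E_d$ is the following event. Each node of $R$ has \emph{main} slots as listed below. Its other slots, the \emph{side} slots, read nodes that are not starred in $Y^R(T)$. Substituting their values in $Y^R(T)$ leaves the listed function.
\begin{itemize}
\item A relay has one main slot, which reads the node prescribed by the shape. Its function is the identity.
\item The gate has two main slots, which read $r_1$ and $w_1$. Its function is the minimum.
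\item The head has one main slot. It reads a node that is starred in $Y^R(T)$ and has a value $b\in\Omega$ in $Y^R(BT)$. Its function is $x\mapsto bx$.
\end{itemize}
For other signs, $E_d$ is the same event for the network relabeled by these signs. If $E_d$ holds, we say that $d$ \emph{occurs}. When a single design is considered, we may assume that its signs are $+1$.

Given the rules outside $R$, the event $E_d$ imposes one condition on each rule in $R$. With $u=u_R(T)$ and $u'=u_R(BT)$, put
\begin{align*}
\lambda_u&=\E\Big[(1-u)^{K-1}\sum_a\Inf_a(f)\Big]\ge\lambda-\kappa u,\\
\alpha_u&=\E\Big[(1-u)^{K-2}\sum_{a\ne b}\Can_{ab}(f)\Big]\ge\alpha-\kappa u .
\end{align*}
By symmetry, the conditions on a relay, the gate and the head have probabilities $\lambda_u/(2N)$, $\alpha_u/(8N^2)$ and $\lambda_u(u-u')/2$. Thus $E_d$ has conditional probability
\[
\pi_d=\tfrac14(2N)^{-m}\lambda_u^{m-1}\alpha_u(u-u').
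\]
Let $\Gamma_d$ be the event that $c_0/T\le u\le A/T$ and $u'\le c_0/(2T)$. On this event $\lambda_u\ge1-C/T\ge1/2$ and $\alpha_u\ge\alpha_0/2$. Together with Lemma~\ref{lem:freeze}(a) and (b), this gives
\begin{equation}\label{eq:pi}
\Pr[\Gamma_d]\ge1-Ce^{-cN/T^3},\qquad
\pi_d\ge c_M(2N)^{-m}/T\quad\text{on }\Gamma_d .
\end{equation}

\emph{Step 2: The ends almost determine the design.}
Suppose that $d$ occurs. In $Y$, a side slot always shows either a star or its value in $Y^R(T)$. Hence a node of $R$ whose main slots are starred in $Y(t)$ is starred in $Y(t+1)$. By induction, $Y(t)=Y^R(t)$ for $t\le T$. So the main slots are exactly those that read a node with $\tau>T$.

The node read by the main slot of the head freezes at a time $\tau_0\in(T,BT]$. The write line then freezes to $+1$, one node per step, and
\begin{equation}\label{eq:tau}
\tau(w_1)=\tau_0+n\le BT+n\le3L .
\end{equation}
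Since $\min(*,+1)=*$, the ring and the output lines never freeze.

Starting from the ends and following main slots, we therefore recover the output lines, the ring, the gate and the nodes $w_1,w_2,\dots$ in turn. By \eqref{eq:tau}, at most $BT$ values of $n$ are possible. The function of the gate determines three signs through \eqref{eq:and}, and the relays determine the others. Hence \emph{at most $BT$ occurring designs of scale $T$ have given ends}.

Suppose that a design $d'$ of scale $T'\ge3L$, with node set $R'$, occurs as well. Then $R\cap R'=\emptyset$. Indeed, the write line of $d$ has freezing times at most $T'$, and that of $d'$ has finite freezing times above $T'$. The unfrozen nodes of the two designs lead to rings of different lengths.

\emph{Step 3: The ends share information.}
Condition on the rules and initial states outside $R$, assume $\Gamma_d$, and condition on $E_d$. The rules in $R$ remain independent, and the initial states in $R$ are uniform and independent of them.

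From time $T$ on, every relay copies its main slot. From time $\tau(w_1)$ on, the gate copies $r_1$. So there is a pattern $\zeta\in\Omega^{\mathbb Z_\ell}$ with $X_{r_k}(t)=\zeta_{k+t}$ for all large $t$. The sequences $X_i(t)$ and $X_j(t+1)$ run through this pattern at lag $h$. The covariance under $P^{X(0)}_{ij}$ is therefore
\[
Q(\zeta)=\frac1\ell\sum_k\zeta_k\zeta_{k+h}-\Big(\frac1\ell\sum_k\zeta_k\Big)^2 .
\]
Put $\rho_k=X_{r_{k-T}}(T)$ for $T<k\le\ell$, and $\sigma_k=X_{w_{k-T}}(T)$ for $T<k\le n$. These values reach the slots of the gate at time $k-1$. By \eqref{eq:tau}, later passages through the gate have no effect. Hence
\begin{equation}\label{eq:zeta}
\zeta_k=\begin{cases}
\min(\rho_k,\sigma_k)=\frac12(\rho_k\sigma_k+\rho_k+\sigma_k-1),&T<k\le n,\\
\rho_k,&n+BT<k\le\ell .
\end{cases}
\end{equation}
Let $\mu_k=-1/2$ for $1\le k\le n$, and $\mu_k=0$ for $n<k\le\ell$. As $1/5\le n/\ell\le1/2$, we have
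\begin{equation}\label{eq:Qmu}
Q(\mu)=\frac{n-h}{4\ell}-\frac{n^2}{4\ell^2}\ge\frac1{25}-\frac1{8M}.
\end{equation}

The $\rho_k$ and $\sigma_k$ may depend on each other through the rest of the network. To remove this dependence, note that $\rho_k$ is obtained by passing $X_{r_k}(0)$ through the relays $r_{k-1},\dots,r_{k-T}$ at times $s=0,\dots,T-1$. Define $\tilde\rho_k$ by the same computation, with the side slots at time $s$ read from $Z^R(s)$. If a star is met, put $\tilde\rho_k=0$. By \eqref{eq:mono}, we have $\tilde\rho_k\in\{0,\rho_k\}$.

The conditional probability that a given relay has a side slot starred in $Z^R(s)$ is at most
\[
\frac{\kappa z_R(s)/N}{\lambda_u/(2N)}\le4\kappa z_R(s).
\]
So $\tilde\rho_k\ne\rho_k$ has probability at most $4\kappa S_R(T)$. Now negate $X_{r_k}(0)$, and negate both the main argument and the output of each of the $T$ relays. This preserves the conditional law, leaves $Z^R$ unchanged, and negates $\tilde\rho_k$. Thus $\E\tilde\rho_k=0$. We define $\tilde\sigma_k$ in the same way. It has the same properties and is independent of $\tilde\rho_k$.

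Define $\tilde\zeta_k\in[-1,1]$ by inserting $\tilde\rho_k$ and $\tilde\sigma_k$ into the polynomials in \eqref{eq:zeta}. For the $(B+1)T$ indices not covered there, put $\tilde\zeta_k=\mu_k$. Then
\[
\E\tilde\zeta_k=\mu_k,\qquad
\frac1\ell\sum_k\E|\zeta_k-\tilde\zeta_k|\le C\big(M^{-1}+S_R(T)\big).
\]
The variable $\tilde\zeta_k$ involves only ring and write-line nodes with indices in $[k-T,k]$. Since $h>T$, we get $\E\tilde\zeta_k\tilde\zeta_{k+h}=\mu_k\mu_{k+h}$. In each of the two averages in $Q(\tilde\zeta)$, every term is independent of all but $O(T)$ others, so the variance is $O(1/M)$. Also, $Q$ is $4$-Lipschitz on $[-1,1]^\ell$ with respect to the mean absolute difference. With \eqref{eq:Qmu} we obtain
\begin{equation}\label{eq:Q}
\E\big(\tfrac1{25}-Q(\zeta)\big)_+\le C\big(M^{-1/2}+S_R(T)\big).
\end{equation}

By convexity of the square, the covariance under $P_{ij}$ is at least the average of $Q(\zeta)$ over $X(0)$. After averaging over the initial states outside $R$, Jensen's inequality gives \eqref{eq:Q} for this covariance too. By Pinsker's inequality, two $\Omega$-valued variables with covariance at least $1/30$ share at least $1/1800$ bits. Markov's inequality and Lemma~\ref{lem:feedback} now yield the unconditional bound
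\begin{equation}\label{eq:bad}
\E\big[\omega_d\,\mathbf 1\{\text{the ends violate }\eqref{eq:good}\}\big]
\le C\big(M^{-1/2}+MT^3/N\big),
\end{equation}
where $\omega_d=1/\pi_d$ on $E_d\cap\Gamma_d$, and $\omega_d=0$ otherwise.

\emph{Step 4: Second moments.}
Average $\omega_d$ over all designs of one shape, and then over all shapes. Call the result $W_T$. Let $W'_T$ be the part of $W_T$ that comes from designs whose ends violate \eqref{eq:good}. We have $\E\omega_d=\Pr[\Gamma_d]$.

Since $m^2\le N$, each shape has at least $\frac12(2N)^m$ designs. By \eqref{eq:pi}, an occurring design contributes at most $C_MT^{-5}$ to $W_T$. By Step~2,
\begin{equation}\label{eq:pair}
\text{each pair of ends contributes at most $C_MT^{-4}$ to $W_T$.}
\end{equation}

We claim that
\begin{equation}\label{eq:second}
\E W_T^2\le C_M,\qquad \E W_TW_{T'}\le1\quad\text{for }T'\ge3MT .
\end{equation}
For the first bound, map each $v\in\U$ to the node read by its first slot that reads $\U$. By Lemma~\ref{lem:freeze}(d), given $Y$ this is a uniform random map of $\U$ to itself. Let $V$ count the nodes whose orbits have at most $k=7L$ elements. The ends of all occurring designs are among them, so $W_T\le C_MV^2/T^4$.

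Explore in turn the orbits of four independent uniform nodes of $\U$. If all four orbits have at most $k$ elements, then each exploration hits one of at most $4k$ visited nodes within $k+1$ uniform draws. This has probability at most $(4k(k+1)/|\U|)^4$. Hence $\E V^4\le(4k(k+1))^4$, which proves the first bound.

For the second bound, let $d$ and $d'$ have scales $T$ and $T'$. By Step~2 we may assume that $R\cap R'=\emptyset$. On $E_{d'}$, the nodes of $R'$ are starred in $Y(t)$ for $t\le T'$, and so $Y^R(t)=Y^{R\cup R'}(t)$ for these $t$. Define $\tilde\omega_d$ like $\omega_d$, with $Y^{R\cup R'}$ in place of $Y^R$. As $BT\le T'$, we have $\omega_d\omega_{d'}=\tilde\omega_d\omega_{d'}$. The variable $\tilde\omega_d$ does not depend on the rules in $R'$. Integrating first over the rules in $R'$ and then over those in $R$ gives $\E\omega_d\omega_{d'}\le\E\tilde\omega_d\le1$. This proves \eqref{eq:second}.

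\emph{Step 5: Many scales.}
Let $\eta'=\eta/16$. By \eqref{eq:pi} and \eqref{eq:bad}, we can choose first $M$ and then $\delta$ such that $\E W_T\ge1-\eta'$ and $\E W_T'\le\eta'$ for all $T_*\le T\le\delta\xi$. Choose an integer $J\ge C_M/\eta'$ and put $T_0=\lfloor\delta\xi(3M)^{-J}\rfloor$. If $\xi_0$ is large, then $T_0\ge T_*$.

Let $W$ and $W'$ be the averages of $W_T$ and $W_T'$ over the scales $T=(3M)^sT_0$, $s=1,\dots,J$. By \eqref{eq:second}, $\E W^2\le1+\eta'$, and so $\E(W-1)^2\le3\eta'$. With probability at least $1-16\eta'$, we thus have $W\ge1/2$ and $W'\le1/4$. In that case $W_T-W'_T\ge1/4$ at one of the scales. By \eqref{eq:pair}, at least $T_0^4/(4C_M)\ge c_1\xi^4$ pairs satisfy \eqref{eq:good}.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower}, combined with Lemma~\ref{lem:kauffman}, answer the question of \cite{RKL08}.

\begin{corollary}\label{cor}
Fix a Kauffman ensemble with $\bar K\le4$. If it is ordered, then $\I_N=O(1/N)$. If it is critical, then
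\[
\I_N=\Theta(N^{1/3}),
\]
and $N^{-1/3}I_N$ is bounded away from $0$ and $\infty$ in probability as $N\to\infty$. For Poisson in-degree and $p=1/2$,
\[
\I_N=\Theta\big(\min\{N^{1/3},\,N^{-1}(2-\bar K)^{-4}\}\big)
\]
holds uniformly for all large $N$ and all $\bar K\le2$ sufficiently close to $2$.
\end{corollary}

\subsection{Networks without Canalizing Restrictions}
We now show that the assumption $\alpha>0$ is necessary.

\begin{proposition}\label{prop:affine}
For a fixed admissible ensemble with $\lambda=1$ and $\alpha=0$, we have $\I_N=o(N^{1/3})$. Hence a critical admissible ensemble satisfies $\I_N=\Theta(N^{1/3})$ if and only if it has canalizing restrictions.
\end{proposition}

\begin{proof}
Delete all slots on which the functions do not depend, so that $\E K=1$. The update is an affine map over $\mathbb F_2$, with linear part $\F$. A node is starred in $Y(t+1)$ exactly when it reads a node starred in $Y(t)$. So frozen nodes read only nodes that freeze earlier, and $\F$ is nilpotent on the frozen nodes.

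Fix distinct $i,j\in\U$. Let $H$ be the directed graph on the nodes of $\U$ that can be reached from $i$ or $j$ by following slots. Let $n$ be its number of nodes, and let $\F_H$ be the restriction of $\F$ to them. If $e_i$ is the $i$th unit row vector, the restriction of $e_i\F^t$ to $H$ is $e_i\F_H^t$. If this vanishes for some $t$, then $e_i\F^{t+N}=0$. In that case $X_i$ is eventually a constant that does not depend on $X(0)$. The same holds for $j$. If $e_i\F_H^t$ and $e_j\F_H^{t+1}$ are nonzero and distinct for all $t$, then $(X_i(t),X_j(t+1))$ is uniform for all $t$. In all these cases $\MI_{ij}=0$.

The kernels of the powers of $\F_H$ are constant from the $n$th power on. So $\MI_{ij}>0$ implies $e_i\F_H^n=e_j\F_H^{n+1}\ne0$. This implies the event $\mathcal A$ that $H$ contains walks of length $n$ from $i$ and of length $n+1$ from $j$ with a common last node.

By Lemma~\ref{lem:freeze}(c), the variables $|\U|^2/N^{4/3}$ are uniformly integrable. The diagonal terms contribute $o(1)$ to $\I_N$. It thus suffices to show that $\Pr[\mathcal A\mid Y]\to0$, uniformly for $U=|\U|\in[\eta N^{2/3},N^{2/3}/\eta]$, where $\eta>0$ is fixed. By Lemma~\ref{lem:freeze}(d), the numbers $D_v\ge1$ of slots that read $\U$ are independent and identically distributed, and these slots read uniform nodes of $\U$. With $u=U/N$, Eq.~\eqref{eq:G} gives
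\[
\E(D_v-1)=u/G(u)-1=O_\eta(U^{-1/2}).
\]

Explore $H$ one slot at a time. Following first slots from $i$ shows that $n\to\infty$ in probability. We claim that the excess $e=\sum_{v\in H}(D_v-1)$ is bounded in probability. Let $k=\lceil x\sqrt U\rceil$, and let $e^{(k)}$ be the excess of the first $\min(k,n)$ discovered nodes. Then $\E e^{(k)}=O_\eta(x)$. If $k$ nodes are discovered, at most $e^{(k)}+2$ of the slots examined until then hit a known node. On the other hand, at least $k/2-1$ slots are examined while at least $k/2$ nodes are known. Each of them hits a known node with conditional probability at least $k/(2U)$. Compare this with a binomial variable of mean about $x^2/4$. It follows that $n<k$ and $e\le x^{3/2}$, except with a probability whose upper limit in $N$ tends to zero as $x\to\infty$. This proves the claim.

We now use the kernel decomposition familiar from random graphs. Mark $i$, $j$, and every node with at least two incoming or at least two outgoing edges in $H$. At most $2e+4$ nodes are marked. They cut $H$ into $s\le3e+4$ paths, of lengths $l_1+\dots+l_s=n+e$. Condition on $n$ and on the graph obtained by replacing each path with one edge, keeping the order of the slots. Every vector of positive lengths with sum $n+e$ corresponds to the same number of graphs $H$, and all these graphs are equally likely. So the vector of lengths is uniform.

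For bounded $s$, all lengths are at least $\eta'n$ except with probability $O(\eta')$. Suppose that this is so and that $\mathcal A$ holds. Stop the two walks at the first $t$ at which position $t$ of the first equals position $t+1$ of the second. This node is $i$ or has two incoming edges, so it is marked. The stopped walks therefore consist of whole paths, and
\[
\textstyle\sum_a\nu_al_a=1\qquad\text{for some integers }|\nu_a|\le2/\eta' .
\]
The $\nu_a$ are not all equal, because $\sum_al_a>1$. Hence each of these finitely many equations has probability $O(1/n)$. Letting $N\to\infty$ and then $\eta'\to0$ completes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}
Within the admissible ensembles, the largest order of the pairwise mutual information is $N^{1/3}$. It is attained exactly by those that are critical and have canalizing restrictions. This is a network version of the link suggested in \cite{KKBS}. It also shows that, for the ensembles of Corollary~\ref{cor}, the missing critical value in \cite{RKL08} is infinite.

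The mean-field calculation in \cite{RKL08} treats the states of a node at different times as independent. It therefore sees only pairs whose distances from a common source match exactly. Step~3 shows that at criticality a loop can keep correlations over lags of order $N^{1/3}$, so that no exact match is needed. Our constants are very small, and we do not claim that this effect dominates at the sizes $N\le1000$ that were simulated.

Two problems remain open. First, we prove nothing for $\lambda>1$. The mean-field calculation predicts that $\I_N$ stays bounded there. Any bound $o(N^{1/3})$ would show that the critical point also beats every fixed disordered ensemble. Second, the freezing condition excludes some ensembles of interest. For critical Kauffman networks with constant in-degree above four, the frozen core does not grow from the constant functions \cite{MD}. Critical ensembles of unate functions, which include nested canalizing functions, are also excluded, since their function $G$ has no quadratic term. We do not know the order of $\I_N$ in these cases.

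\appendix
The first two lemmas concern admissible ensembles. The reduction of the freezing process to the function $G$, and the scale $N^{2/3}$, are known \cite{SK03,KMD05,SS06}. Representations by independent thresholds are standard in bootstrap percolation \cite{JLTV}. We need tail bounds that allow a set of nodes to be held at $*$.

\begin{lemma}\label{lem:freeze}
Let $A=2/\gamma$, $c_0=1/(16\kappa)$ and $|R|\le N^{1/3}$.
\begin{itemize}
\item[(a)] If $1\le t\le N^{1/3}$ and $x\ge A$, then $\Pr[u_R(t)>x/t]\le Ce^{-cx^3N/t^3}$.
\item[(b)] If $1\le t\le c\xi$, then $\Pr[u_R(t)<c_0/t]\le Ce^{-cN/t^3}$.
\item[(c)] If $x\ge1$, then $\Pr[|\U|\ge x\xi^2]\le Ce^{-cx}$.
\item[(d)] Given the trajectory $Y$, the rules in $\U$ are independent, and each is a random rule conditioned to give $*$ at $Y(N)$. In particular, those of their slots that read $\U$ read independent uniform nodes of $\U$.
\end{itemize}
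\end{lemma}

\begin{proof}
Fix a possible history $y(0)\succeq\dots\succeq y(t)$ of $Y^R$, with $t\ge1$. The event that it occurs is an intersection of events that involve one rule each, so the rules are conditionally independent. If $v\notin R$ and $y_v(t)=*$, then by monotonicity the only condition on the rule of $v$ is that it gives $*$ at $y(t-1)$. Taking $R=\emptyset$ and $t=N+1$ proves (d).

It also follows that such nodes stay starred in the next step independently, with probability $G(u_R(t))/G(u_R(t-1))$. In the first step this probability is $G(1)$. Let $m=|R|$, and let $V_1,\dots,V_{N-m}$ be independent and uniform on $[0,1]$. Then $(u_R(t))_{t\ge0}$ has the law of the nonincreasing sequence
\[
u_0=1,\qquad u_{t+1}=\Psi(u_t),\qquad
\Psi(u)=\frac{m+\#\{v:V_v\le G(u)\}}{N}.
\]
We use the maximal Bernstein inequality for the uniform empirical process \cite[Ch.~9 and 11]{SW}. With absolute constants, it states that
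\[
\Pr\Big[\sup_{q\le q_0}\big|\#\{v\le n:V_v\le q\}-nq\big|>y\Big]\le C\exp\Big(-\frac{cy^2}{nq_0+y}\Big).
\]
Let $\mathcal E(a)$ be the event that $|\Psi(u)-G(u)|\le\gamma u(\epsilon+u)$ for all $u\in[a,1]$. Suppose that $\gamma a^2\ge2m/N$, so that $|\E\Psi-G|\le\gamma a^2/2$. On each interval $[b,2b]\cap[0,1]$ with $b=2^ka\le1$, apply the inequality with $q_0=\min(2b,1)$ and $y=\gamma Nb(\epsilon+b)/2$. Summing over $k\ge0$ gives
\begin{equation}\label{eq:dev}
\Pr[\mathcal E(a)\text{ fails}]\le C\exp\big(-cNa(\epsilon+a)^2\big).
\end{equation}

For (a), take $a=x/t$, which satisfies the condition on $a$. Suppose that $\mathcal E(a)$ holds and $u_t>a$. Then \eqref{eq:G} gives $1/u_{s+1}\ge1/u_s+\gamma$ for all $s<t$. So $u_t\le1/(\gamma t)$, a contradiction.

For (b), put $a_s=1/(8\kappa(s+1))$ and $a=a_t$. If $t\le c\xi$ with $c$ small, then the condition on $a$ holds and $\epsilon\le1/(4(t+2))$. On $\mathcal E(a)$, for $s<t$,
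\[
\Psi(a_s)\ge a_s(1-2\epsilon-2\kappa a_s)\ge a_s\Big(1-\frac1{s+2}\Big)=a_{s+1}.
\]
As $\Psi$ is nondecreasing, $u_t\ge a_t\ge c_0/t$.

For (c), take $m=0$ and $a=x\xi^2/N$. On $\mathcal E(a)$ the map $\Psi$ has no fixed point in $[a,1]$, so $\lim_tu_t<a$. For either value of $\xi$, we have $Na(\epsilon+a)^2\ge x$ in \eqref{eq:dev}.
\end{proof}

The bound $z_R\le u_R$ gives only $S_R(T)=O(\log T)$, which is too weak for Step~3. The next lemma shows that a small set of nodes has almost no influence on the actual trajectory, for up to $cN^{1/3}$ steps.

\begin{lemma}\label{lem:feedback}
If $T\ge1$ and $|R|+T\le cN^{1/3}$, then
\[
\E S_R(T)\le C\,T^2(|R|+T)/N .
\]
\end{lemma}

\begin{proof}
The law of $S_R$ depends only on $m=|R|$ and is stochastically increasing in $m$. We write $S_m$ for a process with this law. We first show that for integers $q,t\ge1$ with $m'=m+qt\le N$,
\begin{equation}\label{eq:path}
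\E S_m(t)^q\le\Big(\frac{t^2m'}{N}\Big)^q\,\E e^{\kappa qS_{m'}(t)} .
\end{equation}

Call a slot \emph{open} at a ternary state if another slot of the same rule is starred, or if all other slots have values in $\Omega$ at which the function depends on this slot. Openness is preserved when stars are added, and it does not depend on the node that the slot reads. Consider a fixed state with a fraction $z$ of stars. By sign symmetry, a random rule has an open slot reading a prescribed node with probability at most
\begin{equation}\label{eq:open}
(\lambda+\kappa z)/N\le e^{\kappa z}/N .
\end{equation}
If $v\notin R$ is starred in $Z^R(s)$, then $s\ge1$, and $v$ has a slot that is both starred and open at $Z^R(s-1)$.

The number $(NS_R(t))^q$ counts the $q$-tuples of pairs $(v_r,s_r)$ such that $s_r<t$ and $v_r$ is starred in $Z^R(s_r)$. Given such a tuple, follow starred open slots backward in time from $(v_r,s_r)$, for $r=1,\dots,q$ in turn. Stop each path at the first node $b_r$ that lies in $R$ or was visited before, by this path or an earlier one. Before $b_r$, the $r$th path visits $k_r\in\{0,\dots,s_r\}$ new nodes.

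The numbers $s_r$ and $k_r$, the lists of new nodes and the nodes $b_r$ determine the tuple. With $k=\sum_rk_r$, there are at most $t^{2q}$ choices of the numbers, then $N^k$ choices of the lists, and then $(m')^q$ choices of the $b_r$.

Fix these data, and fix a set $R'$ of size $m'$ that contains $R$ and the new nodes. The $h$th new node of path $r$ must have a slot that reads the next node of the path and is open at $Z^R(s_r-h)$. This slot is also open at $Z^{R'}(s_r-h)$. The rules of the new nodes are independent of each other and of $Z^{R'}$. By \eqref{eq:open}, the data are realized with probability at most $N^{-k}\E e^{\kappa qS_{R'}(t)}$. Summing over the data proves \eqref{eq:path}.

We now apply \eqref{eq:path} at several time scales, with higher moments at the shorter ones. After rounding up, we may assume that $T=4^J$. For $0\le j\le J$, put
\[
t_j=4^{J-j},\qquad q_j=2^j,\qquad m_0=m,\qquad m_{j+1}=m_j+q_jt_j .
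\]
All $m_j$ are at most $m+2T$. Let $\theta=e^{C_2}T^2(m+2T)/N$, with $C_2$ chosen below. We prove by downward induction on $i=J,\dots,0$ that
\begin{equation}\label{eq:ind}
\E S_{m_i}(t_i)^{q_i}\le\theta^{q_i}.
\end{equation}
The case $i=0$ is the lemma.

Fix $i$ and a set $R'$ of size $m_{i+1}$, and write $S=S_{R'}$. For $i\le l<J$, Eq.~\eqref{eq:mono} gives
\[
S(t_l)-S(t_{l+1})\le\Delta_l,\qquad\text{where }\Delta_l=t_l\,u_{R'}(t_{l+1}).
\]
Integrating the tail bound of Lemma~\ref{lem:freeze}(a) gives $\E e^{y\Delta_l}\le e^{Cy}$ for $1\le y\le c'N/t_l^3$, where $c'>0$ depends only on $\kappa$ and $\beta$. We apply H\"older's inequality with exponents $2^{l-i+1}$. The values of $y$ that arise are $4\kappa2^l$, which are in the allowed range when $T^3/N$ is small. So, for a constant $C_1$ depending only on $\kappa$ and $\beta$,
\[
\E\exp\Big(2\kappa q_i\sum_{l=i}^j\Delta_l\Big)\le e^{2C_1q_i(j-i+1)}\qquad(i\le j<J).
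\]

We have $S(t_J)=|R'|/N\le1$. Hence either $S(t_i)\le1$, or some $j\in[i,J)$ satisfies $S(t_j)>1\ge S(t_{j+1})$. In the second case $S(t_i)\le1+\sum_{l=i}^j\Delta_l$. By the Cauchy--Schwarz inequality,
\[
\E e^{\kappa q_iS(t_i)}\le e^{\kappa q_i}\Big(1+\sum_{j=i}^{J-1}\Pr[S(t_j)>1]^{1/2}\,e^{C_1q_i(j-i+1)}\Big).
\]
The term $j=i$ is at most $e^{C_1q_i}$. For $j>i$ we have $m_{i+1}\le m_j$, so the induction hypothesis gives $\Pr[S(t_j)>1]\le\theta^{q_j}$. Since $q_i(j-i+1)\le q_j$, the $j$th term is at most $(\theta^{1/2}e^{C_1})^{q_j}$.

Choose $C_2=\kappa+C_1+2$. Then choose the constant $c$ in the statement so small that $\theta^{1/2}e^{C_1}\le1/2$. The terms with $j>i$ now sum to at most one, and
\[
\E e^{\kappa q_iS(t_i)}\le e^{\kappa q_i}\big(2+e^{C_1q_i}\big)\le e^{C_2q_i}.
\]
Inserting this into \eqref{eq:path} gives \eqref{eq:ind}.
\end{proof}

\begin{lemma}\label{lem:kauffman}
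A Kauffman ensemble with $\bar K\le4$ and $\lambda\le1$ is admissible, with $\beta=2^{-15}\Pr[K\ge2]$ and an absolute constant $\kappa$. With $y=p(1-p)$, it has $\alpha=4y(1-2y)\,\E[K(K-1)]>0$.
\end{lemma}

\begin{proof}
Sign symmetry and the moment bound are clear. A table with four entries has the form \eqref{eq:and} exactly when an odd number of them equal $+1$. This has probability $4y(1-2y)$, which gives $\alpha$.

A table with $j$ free slots is nonconstant with probability $a_j=1-p^{2^j}-(1-p)^{2^j}$, which is nondecreasing in $y$. To bound $G$, we may therefore raise $y$ to $\min\{1/4,1/(2\bar K)\}$, which lies in $[1/8,1/4]$. The difference $2yj-a_j$ vanishes for $j\le1$. For larger $j$ we have
\begin{align*}
4y-a_2&=2y^2\ge1/32,\\
6y-a_3&=2y(-1+10y-8y^2+y^3)\ge1/32,\\
8y-a_4&\ge p^{16}+(1-p)^{16}\ge2^{-15},\\
2yj-a_j&\ge1/4\qquad(j\ge5).
\end{align*}
Let $D$ be the number of free slots. Then
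\[
G(u)=\E a_D\le2y\bar Ku-2^{-15}\Pr[D\ge2]\le u-2^{-15}\Pr[K\ge2]\,u^2 .\qedhere
\]
\end{proof}

\end{document}
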